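\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\bj}{\beta^{(j)}}
\newcommand{\rd}{\,\mathrm d}

\begin{document}

\title{Iterative Group Thresholding for Generalized Linear Models Converges for All Rules, All Data and Almost All Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized linear models with grouped predictors and nonconvex penalties can be fitted by iterative thresholding. She's theorem gives descent for an arbitrary thresholding rule, but it does not show that the iterates converge or stay bounded. Later convergence theorems rely on a Kurdyka--{\L}ojasiewicz inequality or on special penalties. We prove convergence for arbitrary rules under She's original scaling condition. For every design, every response and almost every vector of thresholds, the fitted means converge from every starting point. The coefficients converge too, unless a fitted mean tends to the boundary of its range, which cannot happen in linear regression. No smoothness, definability, coercivity or rank condition is needed. The rate is geometric under a mild shape condition, which covers the group $l_0$, $l_p$, SCAD, MCP and hard-ridge penalties. An example with seven predictors shows that the exceptional thresholds cannot be removed.
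\end{abstract}

\section{Introduction}
Nonconvex penalties are widely used to obtain sparse models with little bias. A convenient way to compute with them is to alternate a gradient step for the log-likelihood with a thresholding step. \citet{She12} developed this thresholding-based iterative selection procedure (TISP) for generalized linear models (GLMs) with grouped predictors. The main theorem of that paper allows any odd, monotone, unbounded shrinkage rule. It states that, after a preliminary scaling of the design, the objective decreases and each limit point is a fixed point, provided discontinuities of the rule are avoided. It does not say whether there is a limit point, whether there is only one, or how fast it is approached.

We answer these questions in the following setting:
{\itshape
\begin{enumerate}
\item The data are fixed and arbitrary. The response may be discrete, and the design may be collinear or have $p>n$.
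\item The rules are arbitrary. They may, for instance, jump on a dense set.
\item The penalties may be bounded, so the objective need not be coercive.
\end{enumerate}}

The closest earlier results are as follows. \citet{ABS} proved that bounded forward-backward sequences converge when the objective has the Kurdyka--{\L}ojasiewicz (KL) property. \citet{ZLX} used a restricted KL property for a class of discontinuous rules. \citet{JKM} and, for nonmonotone methods, \citet{JW} work with a locally Lipschitz gradient and an accumulation point at which the KL property holds. The KL property is available for definable penalties, but not for arbitrary rules. Some special penalties can be handled directly, such as $l_0$ \citep{BD}.

Linear rates are known for particular models. \citet{LP} obtained them for ungrouped least squares with SCAD or MCP and for $l_1$-penalized logistic regression. \citet{Hu} obtained them for $l_p$-penalized least squares when the limit is a local minimizer.

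Another approach is to perturb the problem. \citet{DIL} showed that almost every linear perturbation of a semialgebraic function has finitely many critical points, all nondegenerate. \citet{DDJ} used such properties to show that bounded, randomly perturbed proximal iterations converge to local minimizers. Semialgebraicity is again a restriction on the rule. Moreover, if $p>n$ and the penalties are bounded, almost every linear perturbation makes our objective unbounded below.

This paper leaves the likelihood untouched and takes only the \emph{thresholds} to be generic. These are chosen by the user. Outside a null set of thresholds we prove convergence of the whole sequence for arbitrary rules, dispense with the assumption that discontinuities are avoided, and obtain a linear rate for a class containing the usual sparse penalties. Boundedness is proved rather than assumed, for all thresholds. To our knowledge no earlier convergence theorem covers points 1--3.

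Section~\ref{sec:main} states the main theorem and gives examples. Section~\ref{sec:lambda} discusses the choice of thresholds and the need for an exceptional set. The proofs are in the appendices.

\section{Convergence for Penalized Log-likelihood Estimation}
\label{sec:main}
Consider a GLM with canonical link, response $y\in\R^n$ and design $X=[x_1,\dots,x_n]^T=[X_1,\dots,X_K]\in\R^{n\times p}$, whose columns are split into $K$ groups. Up to a constant, the negative log-likelihood is
\[
\ell(\beta)=\sum_{i=1}^n\ell_i(x_i^T\beta),\qquad \ell_i(\eta)=b(\eta)-y_i\eta .
\]
We assume that $b\in C^2(\R)$, that $b''>0$, and that each $\ell_i$ is bounded below. This holds for all Gaussian, binomial and Poisson data. The fitted means $\mu_i(\beta)=b'(x_i^T\beta)$ lie in the open interval $\mathcal M=b'(\R)$. The score and the Fisher information are
\[
g(\beta)=X^T(y-\mu(\beta))=-\nabla\ell(\beta),\qquad \mathcal I(\beta)=\nabla^2\ell(\beta).
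\]
For $v\in\R^p$, $v_k$ is its $k$th block and $v_S$ collects the blocks in $S$. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm.

\subsection{Group $\Theta$-estimators}
The definitions below are those of \citet{She12}, with $\lambda$ entering as a scale parameter.

\begin{definition}[Threshold function]
A threshold function is an odd nondecreasing function $\Theta:\R\to\R$ such that $0\le\Theta(t)\le t$ for $t\ge0$ and $\Theta(t)\to\infty$ as $t\to\infty$. For $\lambda>0$ we put $\Theta(t;\lambda)=\lambda\Theta(t/\lambda)$.
\end{definition}

For a vector $z\ne0$ let $\vec\Theta(z;\lambda)=\Theta(\|z\|;\lambda)z/\|z\|$, and let $\vec\Theta(0;\lambda)=0$. Given threshold functions $\Theta_1,\dots,\Theta_K$ and $\lambda\in(0,\infty)^K$, \emph{group TISP} is the iteration
\begin{equation}\label{tisp}
\beta_k^{(j+1)}=\vec\Theta_k\bigl(\bj_k+g_k(\bj);\lambda_k\bigr),\qquad 1\le k\le K .
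\end{equation}
Its fixed points are called \emph{group $\Theta$-estimates}. With $\Theta^{-1}(v;\lambda)=\sup\{t:\Theta(t;\lambda)\le v\}$, the associated objective is
\[
F(\beta)=\ell(\beta)+\sum_{k=1}^KP_k(\|\beta_k\|),\qquad
P_k(u)=\int_0^u\bigl(\Theta_k^{-1}(v;\lambda_k)-v\bigr)\rd v .
\]
Each $P_k$ is continuous, nonnegative and nondecreasing. Whether it is bounded does not depend on $\lambda_k$. \citet{She12} reaches discrete penalties by adding a function $q_k\geq0$ that vanishes on the range of $\Theta_k(\cdot;\lambda_k)$. This changes neither the iterates nor the values $F(\bj)$, $j\geq1$, so we take $q_k=0$.

Fix $\cL\in[0,1]$ such that $(\Theta_k^{-1})'\ge1-\cL$ almost everywhere for all $k$. The choice $\cL=1$ is always valid. The scaling condition under which \citet[Theorem 2.1]{She12} treats limit points is
\begin{equation}\label{step}
\rho:=\sup\bigl\{\|\mathcal I(\xi)\|:\xi\in[\bj,\beta^{(j+1)}],\ j\ge1\bigr\}<2-\cL .
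\end{equation}

The next definition is needed only for the rate.

\begin{definition}[Regular rule]
A threshold function $\Theta$ is regular if it vanishes near $0$ and there is $c\in(0,\infty]$ such that $\Theta(t+)<t$ for $0<t<c$ and $\Theta(t)=t$ for $t>c$.
\end{definition}

Thus a regular rule has a positive threshold, and once it stops shrinking it does not start again. No continuity is required.

\begin{theorem}\label{main}
Let $X$, $y$, the grouping and the threshold functions $\Theta_1,\dots,\Theta_K$ be arbitrary. There is a Lebesgue null set $\mathcal N\subset(0,\infty)^K$, depending only on these and on $b$, such that the following hold for every sequence \eqref{tisp} that satisfies \eqref{step}, whatever its starting point.
\begin{enumerate}
\item[(i)] For every $\lambda$, the sequence $\bj$ is bounded if and only if $X\bj$ is bounded. Both are bounded under the condition
\begin{quote}
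{\rm(E)} the likelihood of the submodel formed by the groups with bounded $P_k$ attains its maximum.
\end{quote}
\item[(ii)] For $\lambda\notin\mathcal N$, the fitted means $\mu(\bj)$ converge to some $\mu^*\in\R^n$. If $\mu^*\in\mathcal M^n$, and in particular under {\rm(E)}, then $\bj$ converges to some $\beta^*$. Otherwise $\|\bj\|\to\infty$.
\item[(iii)] The limit $\beta^*$ in (ii) is a group $\Theta$-estimate, provided ties are resolved so that $\Theta_k(t)=t$ whenever $t>0$ and $\Theta_k(t+)=t$.
\item[(iv)] Let $\lambda\notin\mathcal N$ and $\bj\to\beta^*$, and suppose that each $\Theta_k$ is regular or is the identity. Then there are $C<\infty$ and $\vartheta\in(0,1)$ such that
\[
\|\bj-\beta^*\|\le C\vartheta^j,\qquad 0\le F(\bj)-F(\beta^*)\le C\vartheta^{2j}\qquad(j\geq1).
\]
Moreover, every penalized group with $\beta_k^*=0$ has $\bj_k=0$ for all large $j$.
\end{enumerate}
\end{theorem}

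The proof is in Appendix~\ref{app:main}. Condition (E) is automatic for Gaussian models and when all the penalties are unbounded. The tie convention in (iii) is met by every continuous rule and by hard-thresholding in the form $t1_{|t|\ge\lambda}$. Identity rules in (iv) account for unpenalized terms such as an intercept.

The main idea is that a fixed point solves a weighted ridge problem, as in the local quadratic approximation of \citet{FanLi}. The ridge weights depend on where each group sits on the graph of its rule, but not on $\lambda$. Because the ridge problem is convex, these positions determine the fit, and the fit then determines the thresholds of the groups that are shrunk but not killed. Those thresholds are thus a locally Lipschitz function of equally many variables, and Sard's theorem for such maps needs no further smoothness. A separate geometric argument controls the groups that are not shrunk, for which continua of fixed points do occur.

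Part (i) also complements the KL theory. By \citet[Theorem 2.9]{ABS}, a sequence with the descent and subgradient bounds of Lemma~\ref{lem:basic} converges if it has a limit point at which $F$ has the KL property. Under (E), part (i) supplies the limit point. So if $F$ is a KL function, convergence holds for every $\lambda$ without coercivity.

\subsection{Examples}
\begin{example}[Gaussian GLM]
Here $\rho=\|X\|^2$ and {\rm(E)} holds. Replace $X$ by $X/k_0$ with $k_0>\|X\|/\sqrt{2-\cL}$. Then, for any rules and almost all $\lambda$, the coefficients converge from every starting point.
\end{example}

\begin{example}[Logistic regression]
It suffices to take $k_0>\|X\|/(2\sqrt{2-\cL})$. For almost all $\lambda$ the fitted probabilities converge, even for separable data. The coefficients converge exactly when no fitted probability tends to $0$ or $1$. Divergence does occur: take $n=p=1$, $X=y=1$, hard-thresholding and $\beta^{(0)}\ge\lambda$.
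\end{example}

\begin{example}[Standard penalties]
The soft, elastic net and hard-ridge rules, with their ridge parameters held fixed and positive, are regular with $c=\infty$. So is the rule for the penalty $\lambda^{2-\mathrm p}|\theta|^{\mathrm p}$, $0<\mathrm p<1$. The hard, firm (MCP) and SCAD rules are regular with $c<\infty$. Part (iv) applies to any mixture of these rules, with any group sizes and no second-order assumption at the limit.
\end{example}

\begin{example}[Other rules]
For any distribution function $G$, the rule $\Theta(t)=(t-1)_+G(t)$, $t\ge0$, is regular. The rate is geometric even if $G$ is singular or jumps at every rational. Some condition is nevertheless needed in (iv). If $X=0$, $\Theta(t)=t/(1+t)$ on $[0,1]$ and $\beta^{(0)}=\lambda$, then $\bj=\lambda/(j+1)$.
\end{example}

\section{Choice of the Thresholds}
\label{sec:lambda}
The exceptional set is easy to avoid. Given nominal values $\bar\lambda_k>0$, put $\lambda_k=\bar\lambda_k(1+\varepsilon\xi_k)$, where the $\xi_k$ are independent and uniform on $[-1,1]$ and $\varepsilon\in(0,1)$ is as small as desired. With probability one, Theorem~\ref{main} then applies simultaneously to all starting points, all cross-validation subsamples and all nominal values in a countable grid.

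One might hope to remove $\mathcal N$, or at least to get convergence for almost every \emph{common} threshold. Neither is possible for arbitrary rules.

\begin{proposition}\label{counter}
Let $0<\lambda_-<\lambda_+<\infty$. There are a Gaussian model with $n=p=K=7$ and invertible $X$, and Lipschitz threshold functions with $\|X\|^2<2-\cL$, with the following property. For every common threshold in $[\lambda_-,\lambda_+]$, some sequence \eqref{tisp} is bounded and does not converge.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. Since $X$ is invertible, the fitted means do not converge either.

\section{Conclusion}
The scaling condition that gives descent for group TISP also gives convergence, for arbitrary rules and data, once the thresholds avoid a null set. The only remaining obstruction is a fitted mean that tends to the boundary of its range. For regular rules the selected groups stabilize and the rate is geometric. Our constants are not explicit, and we do not claim that the limit is a local minimizer.

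\appendix
\section{Proof of Theorem \ref{main}}
\label{app:main}
We use the parametrization of monotone graphs due to \citet{Minty}. The filled graph
\[
\{(t,u):t\ge0,\ \Theta_k(t-)\le u\le\Theta_k(t+)\}
\]
is closed, and $(t,u)\mapsto w=t+u$ maps it bijectively onto $[0,\infty)$. Both $t$ and $u$ are nondecreasing $1$-Lipschitz functions of $w$. Write $u=u_k(w)$ and $t-u=s_k(w)\ge0$.

Call a pair of vectors $(\beta_k,\sigma_k)$ \emph{admissible with parameter $w$} if
\[
\beta_k=\lambda_ku_k(w)e,\qquad \sigma_k=\lambda_ks_k(w)e
\]
for some unit vector $e$. Then $w=(2\|\beta_k\|+\|\sigma_k\|)/\lambda_k$, and limits of admissible pairs are admissible. Put
\begin{equation}\label{defs}
\Delta^{(j)}=\beta^{(j+1)}-\bj,\quad
\sigma^{(j+1)}=g(\bj)-\Delta^{(j)},\quad
r^{(j)}=\sigma^{(j)}-g(\bj).
\end{equation}
By \eqref{tisp}, $(\bj_k,\sigma_k^{(j)})$ is admissible for $j\ge1$. We will also use the standard fact that a bounded sequence whose increments tend to zero has a connected set of limit points. If that set is countable, the sequence converges.

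\begin{lemma}\label{lem:basic}
If $(\beta_k,\sigma_k)$ is admissible, then for every $\gamma_k$
\begin{equation}\label{subgrad}
P_k(\|\gamma_k\|)\ge P_k(\|\beta_k\|)+\sigma_k^T(\gamma_k-\beta_k)-\tfrac{\cL}{2}\|\gamma_k-\beta_k\|^2 .
\end{equation}
Under \eqref{step} the following hold.
\begin{enumerate}
\item[(a)] For $j\geq1$,
\[
F(\bj)-F(\beta^{(j+1)})\ge\tfrac12(2-\cL-\rho)\|\Delta^{(j)}\|^2,\qquad \|r^{(j+1)}\|\le\|\Delta^{(j)}\|.
\]
Hence $\Delta^{(j)}\to0$ and $r^{(j)}\to0$.
\item[(b)] The sequence $\mu(\bj)$ is bounded and its increments tend to zero.
\item[(c)] If $\|\bj_k\|\to\infty$ along a subsequence, then $g_k(\bj)\to0$ along it.
\end{enumerate}
\end{lemma}

The descent inequality is that of \citet{She12}, with the factor $1/2$ given by the proof there.

\begin{proof}
Let $u=\|\beta_k\|$ and $s=\|\sigma_k\|$. Admissibility gives $\Theta_k^{-1}(v;\lambda_k)\ge u+s$ for $v\ge u$ and $\Theta_k^{-1}(v;\lambda_k)\le u+s$ for $v<u$. Also $\Theta_k^{-1}(v;\lambda_k)-(1-\cL)v$ is nondecreasing. So the integrand of $P_k$ is at least $s-\cL(v-u)$ for $v>u$ and at most this for $v<u$. Integration gives
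\[
P_k(u')\ge P_k(u)+s(u'-u)-\tfrac{\cL}2(u'-u)^2,\qquad u'\ge0 .
\]
With $u'=\|\gamma_k\|$ we have $s(u'-u)\ge\sigma_k^T(\gamma_k-\beta_k)$ and $|u'-u|\le\|\gamma_k-\beta_k\|$. This proves \eqref{subgrad}.

(a) Write $\Delta=\Delta^{(j)}$. In one step $\ell$ increases by at most $-g(\bj)^T\Delta+\rho\|\Delta\|^2/2$. By \eqref{subgrad} at $\beta^{(j+1)}$, the penalty increases by at most $(\sigma^{(j+1)})^T\Delta+\cL\|\Delta\|^2/2$. Add these bounds and use \eqref{defs}. Next, $r^{(j+1)}=(\bar{\mathcal I}-I)\Delta$, where $\bar{\mathcal I}$ is the average of $\mathcal I$ over $[\bj,\beta^{(j+1)}]$ and has spectrum in $[0,2]$. The last claim follows because $F$ is bounded below.

(b) All terms of $F$ are bounded below, so $x_i^T\bj$ stays in a closed interval on which $\ell_i$ is bounded. By convexity, $\ell_i'=b'-y_i$ tends to zero at each infinite end of this interval. Hence $b'$ is bounded and uniformly continuous on it.

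(c) By (a), $P_k$ must be bounded. Taking $\gamma_k=\beta_k+\sigma_k$ in \eqref{subgrad} gives
\[
\|\sigma_k^{(j)}\|^2\le2\bigl(\sup P_k-P_k(\|\bj_k\|)\bigr),
\]
which tends to zero along the subsequence. Now use $r^{(j)}\to0$.
\end{proof}

\begin{lemma}\label{lem:bounded}
If $X\bj$ is bounded, then so is $\bj$.
\end{lemma}

This lemma was suggested by the boundedness of products of projections onto finitely many affine subspaces \citep{ADW,Meshulam}. We give a direct proof.

\begin{proof}
For $S\subset\{1,\dots,K\}$ let $\Pi_S$ be the orthogonal projection onto $N_S=\{v:Xv=0,\ v_S=0\}$. Choose $R>\sup_j\|\bj-\Pi_\emptyset\bj\|$. The map $v\mapsto v_k$ on $N_S$ has kernel $N_{S\cup\{k\}}$. So there is $a>0$ such that
\[
\|v\|^2-\|\Pi_{S\cup\{k\}}v\|^2\le a\|v_k\|^2\qquad\text{for all $S$, $k$ and $v\in N_S$}.
\]
Put $\alpha_0=0$, $\alpha_{m+1}=\alpha_m+a(\alpha_m+R^2)$ and
\[
V(\beta)=\max_S\bigl(\|\Pi_S\beta\|^2+\alpha_{|S|}\bigr).
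\]
Since $\|\bj\|^2\le R^2+V(\bj)$, it suffices to show that $V(\bj)$ is nonincreasing.

Let $\beta=\beta^{(j+1)}$, let $S$ attain the maximum in $V(\beta)$, and put $m=|S|$ and $v=\Pi_S\beta$. Comparing $S$ with $\emptyset$ gives
\[
\|\beta-v\|^2=\|\beta-\Pi_\emptyset\beta\|^2+\|\Pi_\emptyset\beta\|^2-\|v\|^2<R^2+\alpha_m .
\]
For $k\notin S$, comparing $S$ with $S\cup\{k\}$ gives $a\|v_k\|^2\ge\alpha_{m+1}-\alpha_m$. Thus $\|v_k\|>\|\beta_k-v_k\|$, so $v_k^T\beta_k>0$, and admissibility gives $v_k^T\sigma_k^{(j+1)}\ge0$. For $k\in S$ we have $v_k=0$. As $v^Tg(\bj)=0$, \eqref{defs} yields
\[
v^T\bj=v^T\beta+v^T\sigma^{(j+1)}\ge\|v\|^2 .
\]
Hence $\|\Pi_S\bj\|\ge\|v\|$, and $V(\bj)\ge V(\beta)$.
\end{proof}

The next lemma excludes persistent motion in the null space of $X$. It holds for every $\lambda$.

\begin{lemma}\label{lem:null}
Assume \eqref{step}. Suppose that $X\bj$ converges and that, for each $k$, either $\bj_k$ converges or $g_k(\bj)\to0$. Then $\bj$ converges.
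\end{lemma}

The division into tight and slack groups below resembles the analysis of cable networks in rigidity theory \citep{Connelly}.

\begin{proof}
By Lemmas~\ref{lem:basic} and~\ref{lem:bounded}, the set $\Omega$ of limit points is nonempty, compact and connected. So $J_k=\{\|\beta_k\|:\beta\in\Omega\}$ is a compact interval. If $J_k$ is not a point, then $\sigma_k^{(j)}\to0$, so $(\beta_k,0)$ is admissible for all $\beta\in\Omega$. This means that $\Theta_k(t+;\lambda_k)=t$ on $J_k$. By monotonicity, $\Theta_k(\cdot;\lambda_k)$ is the identity on the interior of $J_k$ and takes these values nowhere else. Therefore, for every $k$ and $j\geq1$,
\begin{equation}\label{free}
\|\bj_k\|\in\operatorname{int}J_k\quad\Longrightarrow\quad\sigma_k^{(j)}=0 .
\end{equation}

Choose $\beta^*\in\Omega$ for which $S=\{k:\|\beta^*_k\|\in\operatorname{int}J_k\}$ has the largest cardinality. Every $\beta\in\Omega$ close enough to $\beta^*$ has the same set $S$. For $k\notin S$ its norm $\|\beta_k\|$ is then an endpoint of $J_k$, and so
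\begin{equation}\label{samenorm}
\|\beta_k\|=\|\beta_k^*\|\qquad(k\notin S,\ \beta\in\Omega\text{ near }\beta^*).
\end{equation}
Consider the convex set
\[
\mathcal C=\{\gamma:X\gamma=X\beta^*,\ \|\gamma_k\|\le\|\beta_k^*\|\text{ for }k\notin S\}.
\]
Let $T$ consist of those $k\notin S$ whose constraint is an equality throughout $\mathcal C$, and let $U$ consist of the other $k\notin S$. Since balls are strictly convex, $\gamma_T=\beta_T^*$ on $\mathcal C$. By averaging, some $\bar\gamma\in\mathcal C$ has $\|\bar\gamma_k\|<\|\beta_k^*\|$ for all $k\in U$. Then $v=\beta^*-\bar\gamma$ satisfies $Xv=0$, $v_T=0$ and $v_k^T\beta_k^*>0$ for $k\in U$. By \eqref{free} and admissibility, there is $\delta>0$ such that all iterates in a fixed neighborhood of $\beta^*$ satisfy
\begin{equation}\label{local}
\sigma_S^{(j)}=0,\qquad \|\bj_k\|\ge\delta,\quad v_k^T\sigma_k^{(j)}\ge\delta\|\sigma_k^{(j)}\|\quad(k\in U).
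\end{equation}

Suppose that $\bj$ does not converge, and let $\varepsilon>0$ be small. Take $i_l\to\infty$ with $\beta^{(i_l)}\to\beta^*$. Let $j_l$ be the first index after $i_l$ with $\|\beta^{(j_l)}-\beta^*\|\ge\varepsilon$. Since $\Delta^{(j)}\to0$, we may assume that $\|\bj-\beta^*\|\le2\varepsilon$ for $i_l\le j\le j_l$, and that $\beta^{(j_l)}\to\beta^*+d\in\Omega$ with $\|d\|=\varepsilon$. By \eqref{samenorm}, $\beta^*+d\in\mathcal C$, and
\[
Xd=0,\qquad d_T=0,\qquad d_k^T\beta_k^*=-\|d_k\|^2/2\quad(k\in U).
\]
For any $x$ with $Xx=0$ and $x_T=0$, \eqref{defs} and \eqref{local} give
\[
x^T(\beta^{(j_l)}-\beta^{(i_l)})=-\sum_{j=i_l+1}^{j_l}\sum_{k\in U}x_k^T\sigma_k^{(j)} .
\]
The choice $x=v$ shows that
\[
\limsup_{l\to\infty}\sum_{j=i_l+1}^{j_l}\sum_{k\in U}\|\sigma_k^{(j)}\|\le\|v\|\varepsilon/\delta .
\]
For these $j$ and $k$ we have $|d_k^T\bj_k|\le3\varepsilon^2$, and hence $|d_k^T\sigma_k^{(j)}|\le3\varepsilon^2\|\sigma_k^{(j)}\|/\delta$. The choice $x=d$ now gives $\varepsilon^2\le3\|v\|\varepsilon^3/\delta^2$. Since $v$ and $\delta$ do not depend on $\varepsilon$, this is false for small $\varepsilon$.
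\end{proof}

We turn to the ridge problems. Fix a partition $(A,O,Z)$ of $\{1,\dots,K\}$, with empty parts allowed. Its parts will be the shrunken, the zero and the unshrunken groups. For $\kappa\in(0,\infty)^A$ let
\[
Q_\kappa(\gamma)=\ell(\gamma)+\frac12\sum_{k\in A}\kappa_k\|\gamma_k\|^2\qquad\text{on }\{\gamma:\gamma_O=0\}.
\]
Put $N=\{v:Xv=0,\ v_{A\cup O}=0\}$, and let $H$ be its orthogonal complement in $\{\gamma:\gamma_O=0\}$.

The minimum of $Q_\kappa$ need not be attained, so we use a weaker notion of solution. Call $(m,\gamma_A)$ a \emph{ridge limit} for $\kappa$ if there is a sequence $\gamma^l\in\R^p$ with
\[
\mu(\gamma^l)\to m\in\R^n,\qquad\gamma_A^l\to\gamma_A,\qquad\gamma_O^l\to0,
\]
and if $h=X^T(y-m)$ satisfies $h_Z=0$ and $h_k=\kappa_k\gamma_k$ for $k\in A$. A minimizer $\gamma$ of $Q_\kappa$ gives the ridge limit $(\mu(\gamma),\gamma_A)$.

\begin{lemma}\label{lem:ridge}
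(a) Each $\kappa$ has at most one ridge limit. Its second component, denoted by $B(\kappa)$, is locally Lipschitz on the set where it exists.

(b) The set $\mathcal K$ of those $\kappa$ for which $Q_\kappa$ has a minimizer is open. For $\kappa\in\mathcal K$ the minimizers form the set $\hat\gamma(\kappa)+N$, where $\hat\gamma:\mathcal K\to H$ is $C^1$.
\end{lemma}

\begin{proof}
(a) Take ridge limits for $\kappa$ and $\tilde\kappa$, and mark the objects of the second by a tilde. Since $h_Z=\tilde h_Z=0$,
\begin{align*}
\sum_i(m_i-\tilde m_i)\,x_i^T(\gamma^l-\tilde\gamma^l)&=-(h-\tilde h)^T(\gamma^l-\tilde\gamma^l)\\
&\longrightarrow-\sum_{k\in A}(\kappa_k\gamma_k-\tilde\kappa_k\tilde\gamma_k)^T(\gamma_k-\tilde\gamma_k).
\end{align*}
As $b'$ is continuous and strictly increasing, each term on the left with $m_i\ne\tilde m_i$ eventually exceeds a positive constant. Hence
\[
\sum_{k\in A}\kappa_k\|\gamma_k-\tilde\gamma_k\|^2\le\sum_{k\in A}(\tilde\kappa_k-\kappa_k)\tilde\gamma_k^T(\gamma_k-\tilde\gamma_k),
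\]
with strict inequality if $m\ne\tilde m$. The case $\kappa=\tilde\kappa$ gives uniqueness. For $A\neq\emptyset$ we also get
\[
\|B(\kappa)-B(\tilde\kappa)\|\le\|\kappa-\tilde\kappa\|\,\|B(\tilde\kappa)\|/\min_k\kappa_k .
\]
So $B$ is locally bounded, and then locally Lipschitz.

(b) The convex function $Q_\kappa$ is invariant under translation by $N$, and its Hessian is positive definite on $H$. Apply the implicit function theorem to its gradient on $H$.
\end{proof}

For $w\in(0,\infty)^A$ with all $u_k(w_k)>0$ and $s_k(w_k)>0$, put $\kappa_k(w)=s_k(w_k)/u_k(w_k)$. Let $D$ be the set of such $w$ for which $\kappa(w)$ has a ridge limit. Define $\Psi:D\to\R^A$ by
\[
\Psi_k(w)=\|B_k(\kappa(w))\|/u_k(w_k).
\]
This map is locally Lipschitz and \emph{does not depend on $\lambda$}. If $A=\emptyset$, we regard $\R^A$ as a single point. Let $\tau_k=\sup\{t:\Theta_k(t)=0\}$, and let $c_k$ be the constant of $\Theta_k$ if this rule is regular.

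\begin{lemma}\label{lem:generic}
There is a null set $\mathcal N$ such that, for $\lambda\notin\mathcal N$, every partition and every $w\in\Psi^{-1}(\lambda_A)$ have the following properties.
\begin{enumerate}
\item[(a)] There is $C$ such that $\|w'-w\|\le C\|\Psi(w')-\lambda_A\|$ for all $w'\in D$ near $w$. In particular, $\Psi^{-1}(\lambda_A)$ is countable.
\item[(b)] No $w_k$ equals $t+\Theta_k(t-)$, $t+\Theta_k(t)$ or $t+\Theta_k(t+)$ for a discontinuity $t$ of $\Theta_k$.
\end{enumerate}
If moreover $\kappa(w)\in\mathcal K$, then $\gamma=\hat\gamma(\kappa(w))$ has the following properties.
\begin{enumerate}
\item[(c)] $\|g_k(\gamma)\|\ne\lambda_k\tau_k$ for all $k\in O$ with $\tau_k>0$.
\item[(d)] For every nonempty $U\subset Z$ whose rules are regular with $c_k<\infty$,
\[
\varphi_U(w,\lambda_U):=\inf_{v\in N}\max_{k\in U}\frac{\|\gamma_k-v_k\|}{c_k\lambda_k}\ne1 .
\]
\end{enumerate}
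\end{lemma}

\begin{proof}
It suffices to treat one partition. Parts (a) and (b) are trivial if $A=\emptyset$. Otherwise, cover $D$ by countably many open balls in each of which $\Psi$ is Lipschitz. Extend each restriction to a Lipschitz map $\R^A\to\R^A$. Such a map sends null sets to null sets and is differentiable almost everywhere. By the area formula, it sends the set where its derivative is singular to a null set \citep[Chapter 3]{EG}. So for almost every $\lambda_A$, each extension has an invertible derivative at each preimage of $\lambda_A$. This gives (a). The points excluded in (b) lie in countably many hyperplanes, whose images are null.

For (c) and (d), the pairs $(w,\lambda)$ with $\kappa(w)\in\mathcal K$ form an open set. On it $\Psi$, $g_k(\gamma)$ and $\varphi_U$ are continuous. For $\varphi_U$, this holds because it is a seminorm in $\gamma$ and is monotone and homogeneous in $\lambda_U$. The set of $\lambda$ for which (c) or (d) fails is therefore the projection of a relatively closed subset of an open set. It is thus $\sigma$-compact, and so measurable.

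Fix $\lambda_A$ with a countable fiber, and fix $w$ in this fiber. Part (c) excludes at most one value of each $\lambda_k$, $k\in O$. Since $\varphi_U(w,t\lambda_U)=\varphi_U(w,\lambda_U)/t$, part (d) excludes at most one $\lambda_U$ on each ray. Both exclusions are null sets, and Fubini's theorem completes the proof.
\end{proof}

We can now prove the theorem, with $\mathcal N$ as in Lemma~\ref{lem:generic}.

\medskip\noindent\textit{Proof of (i).}
The first assertion follows from Lemma~\ref{lem:bounded}. Assume (E), and let $W$ be the column space of the groups with bounded penalties. By descent, the coefficients of all other groups are bounded. Suppose that $X\bj$ is unbounded. Then along a subsequence $\|X\bj\|\to\infty$ and $X\bj/\|X\bj\|$ tends to a unit vector $\zeta\in W$. The points $X\bj$ lie in a sublevel set of the strictly convex function $f(\eta)=\sum_i\ell_i(\eta_i)$. So $\zeta$ is a recession direction of $f$, and $f(\eta+\zeta)\le f(\eta)$ for all $\eta$. By (E) and strict convexity, however, $f$ has a unique minimizer on $W$. This is a contradiction.

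\medskip\noindent\textit{Proof of (ii).}
Take a subsequence along which $\mu(\bj)\to m$. Refine it so that each $\bj_k$ converges or tends to infinity in norm. Along it, $\sigma^{(j)}\to h=X^T(y-m)$. Let $Z=\{k:h_k=0\}$. By Lemma~\ref{lem:basic}(c), every other block has a finite limit $\gamma_k$. Put such a $k$ in $O$ if $\gamma_k=0$, and in $A$ otherwise.

For $k\in A$ the pair $(\gamma_k,h_k)$ is admissible, with some parameter $w_k$, and both vectors are nonzero. Thus
\[
h_k=\kappa_k(w)\gamma_k,\qquad\|\gamma_k\|=\lambda_ku_k(w_k).
\]
So $(m,\gamma_A)$ is the ridge limit for $\kappa(w)$, and $\Psi(w)=\lambda_A$. By Lemmas~\ref{lem:ridge}(a) and~\ref{lem:generic}(a), only countably many pairs $(m,\gamma_A)$ can arise. With Lemma~\ref{lem:basic}(b), this shows that $\mu(\bj)$ converges to some $\mu^*$.

If some $\mu_i^*\notin\mathcal M$, then $|x_i^T\bj|\to\infty$, so $\|\bj\|\to\infty$. By (i) this cannot happen under (E). Otherwise $X\bj$ converges and $\bj$ is bounded. Put $g^*=X^T(y-\mu^*)$. If $g_k^*\ne0$, the previous paragraph shows that $\bj_k$ has countably many limit points, so it converges. Lemma~\ref{lem:null} now shows that $\bj$ converges.

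\medskip\noindent\textit{Proof of (iii).}
We have $\sigma^{(j)}\to g^*=g(\beta^*)$, and each $(\beta_k^*,g_k^*)$ is admissible. From now on we use the following partition. The set $Z$ consists of the groups with the identity rule and the groups with $\beta_k^*\ne0$ and $g_k^*=0$. The set $O$ consists of the other groups with $\beta_k^*=0$, and $A$ is the rest. Then $g_Z^*=0$. Let $w^*$ collect the parameters of $(\beta_k^*,g_k^*)$, $k\in A$. As before, $\beta^*$ minimizes $Q_{\kappa(w^*)}$ and $\Psi(w^*)=\lambda_A$. So all of Lemma~\ref{lem:generic} applies at $w^*$.

Put $t_k=\|\beta_k^*+g_k^*\|/\lambda_k$. We check the fixed point equation block by block.
\begin{itemize}
\item For $k\in A$, $w_k^*$ is the limit of $t+\Theta_k(t)$ along a sequence $t\to t_k$. By Lemma~\ref{lem:generic}(b), $\Theta_k$ is continuous at $t_k$, and we may pass to the limit in \eqref{tisp}.
\item For $k\in O$, admissibility gives $t_k\le\tau_k$. By Lemma~\ref{lem:generic}(c), either $t_k<\tau_k$ or $t_k=\tau_k=0$. In both cases $\Theta_k(t_k)=0$.
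\item For $k\in Z$, admissibility gives $\Theta_k(t_k+)=t_k$. Hence $\Theta_k(t_k)=t_k$ by the tie convention, which is used only here.
\end{itemize}

\noindent\textit{Proof of (iv).}
Keep the notation of (iii). For $k\in O$ we now have $t_k<\tau_k$, so $\bj_O=0$ for large $j$. This is the last assertion of (iv). For the rate we prove an error bound and then argue as in \citet{LT}. Below, $j$ is large, and we omit it from $\beta$, $\sigma$ and $r$. The symbol $\lesssim$ hides constants independent of $j$.

First we bound $\sigma_Z$. A group $k\in Z$ with a regular rule has $t_k\ge c_k$. Let $U$ be the set of those with $t_k=c_k$. Then $\sigma_k=0$ for $k\in Z\setminus U$. Suppose $U\ne\emptyset$. The minimizer $\beta^*$ shows that $\varphi_U(w^*,\lambda_U)\le1$, and Lemma~\ref{lem:generic}(d) makes this strict. So some $v\in N$ has $\|\beta_k^*-v_k\|<\|\beta_k^*\|$, and hence $v_k^T\beta_k^*>0$, for all $k\in U$. By admissibility,
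\[
\|\sigma_U\|\lesssim\sum_{k\in U}v_k^T\sigma_k=v^T\sigma=v^Tr .
\]
Thus $\|\sigma_Z\|\lesssim\|r\|$ in every case.

Let $w$ collect the parameters of $(\beta_k,\sigma_k)$, $k\in A$, and put $\kappa=\kappa(w)$. Since $w\to w^*$ and $\mathcal K$ is open, we have $\kappa\in\mathcal K$ and $w\in D$. The gradient of $Q_\kappa$ at $\beta$ has blocks $r_k$ for $k\in A$ and $r_k-\sigma_k$ for $k\in Z$. Its norm is therefore $\lesssim\|r\|$.

Let $\Pi$ be the orthogonal projection onto $H$. On $\{\gamma:\gamma_O=0\}$ it changes neither $\gamma_A$ nor $X\gamma$. Both $\Pi\beta$ and $\hat\gamma(\kappa)$ tend to $\Pi\beta^*=\hat\gamma(\kappa(w^*))$. Near this point the functions $Q_\kappa$ are uniformly strongly convex on $H$. Hence
\[
\|\Pi\beta-\hat\gamma(\kappa)\|\lesssim\|r\|.
\]
For $k\in A$ we have $\lambda_k=\|\beta_k\|/u_k(w_k)$ and $\Psi_k(w)=\|\hat\gamma_k(\kappa)\|/u_k(w_k)$. So $\|\Psi(w)-\lambda_A\|\lesssim\|r\|$, and Lemma~\ref{lem:generic}(a) gives $\|w-w^*\|\lesssim\|r\|$. Since $w\mapsto\hat\gamma(\kappa(w))$ is locally Lipschitz, $\|\Pi(\beta-\beta^*)\|\lesssim\|r\|$. Using also $\sigma=g(\beta)+r$, we obtain
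\begin{equation}\label{eb}
\|\beta_A-\beta_A^*\|+\|X(\beta-\beta^*)\|+\|\sigma-g^*\|\lesssim\|r\| .
\end{equation}

For $k\in Z$, the penalty $P_k$ is either zero or constant on $[c_k\lambda_k,\infty)$. Since it is nondecreasing, $P_k(\|\beta_k\|)\le P_k(\|\beta_k^*\|)$. Apply Taylor's formula to $\ell$ at $\beta^*$, and apply \eqref{subgrad} at $\beta_k$ for $k\in A$. With \eqref{eb} this gives
\begin{align*}
F(\beta)-F(\beta^*)&\le(\sigma_A-g_A^*)^T(\beta_A-\beta_A^*)+C\|X(\beta-\beta^*)\|^2+\tfrac12\|\beta_A-\beta_A^*\|^2\\
&\lesssim\|r\|^2 .
\end{align*}
Put $e_j=F(\bj)-F(\beta^*)$, which decreases to zero because $F$ is continuous. By Lemma~\ref{lem:basic}(a),
\[
e_{j+1}\lesssim\|\Delta^{(j)}\|^2\lesssim e_j-e_{j+1}.
\]
So $e_j\lesssim\vartheta^{2j}$ for some $\vartheta\in(0,1)$, and then $\|\Delta^{(j)}\|\lesssim\vartheta^j$. Summing the increments completes the proof. \qed

\section{Proof of Proposition \ref{counter}}
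\label{app:counter}
We first build a nonconvergent orbit of a map $x\mapsto\phi(Mx)$ on $\R^6$, where $M$ is symmetric and $\phi$ acts coordinatewise. We then realize it as group TISP.

\medskip\noindent\textit{The orbit.}
Put $\bar x=(x_1+x_2+x_3+x_4)/4$ and
\[
Mx=(\bar x+x_5,\ \bar x-x_5,\ \bar x+x_6,\ \bar x-x_6,\ x_1-x_2+8x_5,\ x_3-x_4+8x_6)^T .
\]
The matrix $M$ is symmetric. Its eigenvalues $0$, $1$ and $4\pm\sqrt{18}$ lie in $(-1/4,10)$. On $[-1/4,1/4]$ let $\phi_1(t)=\phi_2(t)=t+t^2$ and $\phi_3(t)=\phi_4(t)=t-t^2$. For large $t$ define
\[
a(t)=\tfrac1{20}\sin\log t,\quad\omega_5(t)=\bigl(t^{-1/2}+2a(t+1)-2a(t)\bigr)^{1/2},\quad\omega_6(t)=t^{-1/4}.
\]
For large $j$ define $x^{(j+1)}$ by
\[
x_{1,2}^{(j+1)}=\phi_1\bigl(a(j)\pm\omega_5(j)\bigr),\qquad
x_{3,4}^{(j+1)}=\phi_3\bigl(a(j)\pm\omega_6(j)\bigr),
\]
and $x_i^{(j+1)}=\omega_i(j+1)$ for $i=5,6$. Then
\[
\bar x^{(j+1)}=a(j)+\tfrac12\bigl(\omega_5(j)^2-\omega_6(j)^2\bigr)=a(j+1).
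\]
So $x^{(j)}$ is bounded and does not converge, and $x_i^{(j+1)}=\phi_i((Mx^{(j)})_i)$ for $i\le4$.

For $i=5,6$, with the signs $+$ and $-$ respectively,
\[
\zeta_{i,j}:=(Mx^{(j)})_i=2\omega_i(j-1)\bigl(1\pm2a(j-1)\bigr)+8\omega_i(j).
\]
We have $\omega_i(t)\sim t^{-1/4}$ and $\omega_i'(t)\sim-t^{-5/4}/4$, while $|(\log(1\pm2a))'(t)|\le1/(9t)$. Hence $\omega_i(1\pm2a)$ is eventually decreasing. So there is $j_0$ such that, for $j\ge j_0$, we have $Mx^{(j)}\in[-1/4,1/4]^6$ and
\[
\zeta_{i,j}-\zeta_{i,j+1}\ge8\bigl(\omega_i(j)-\omega_i(j+1)\bigr)\ge\omega_i(j+1)-\omega_i(j+2)>0 .
\]
Also $\zeta_{i,j}\to0$. Set $\phi_i(\zeta_{i,j})=\omega_i(j+1)$ for $j\ge j_0$ and interpolate linearly. Let $\phi_i$ be zero on $t\le0$ and constant on $t\ge\zeta_{i,j_0}$. On $[-1/4,1/4]$ all six functions $\phi_i$ are now nondecreasing, $\frac32$-Lipschitz and at most $5/16$ in absolute value. Moreover $x^{(j+1)}=\phi(Mx^{(j)})$ for $j\ge j_0$.

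\medskip\noindent\textit{The model.}
Index the predictors by $0,\dots,6$. For $1\le k\le6$ put
\[
\Theta_k(t)=1+\phi_k(10(t-3))\qquad\text{for }|t-3|\le1/40 .
\]
Join this piece linearly to the origin, continue it to the right with slope one, and extend it as an odd function. The result is a $15$-Lipschitz threshold function. Let $\mathbf 1\in\R^6$ be the vector of ones, and put
\[
h=3\cdot\mathbf 1-M\mathbf 1/10,\qquad
\tilde M=\begin{pmatrix}1/2&h^T/R\\ h/R&M/10\end{pmatrix}.
\]
Take $R$ so large that the spectrum of $\tilde M$ lies in $(-1/40,1)$. Let $X=(I-\tilde M)^{1/2}$. Choose $Y$, and then $R'>R$, so large that
\[
R\le R/2+h^T(\mathbf 1+x^{(j)})/R+Y/\lambda\le R'\qquad(j\ge j_0,\ \lambda_-\le\lambda\le\lambda_+).
\]
Define $y$ by $X^Ty=(Y,0,\dots,0)^T$, and let $\Theta_0(t)=\min(t,R)+(t-R')_+$ for $t\ge0$. All seven rules are $15$-Lipschitz, so we may take $\cL=14/15$. Then $\|X\|^2<41/40<2-\cL$.

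Let all thresholds equal $\lambda\in[\lambda_-,\lambda_+]$, and put $\bj=\lambda(R,\mathbf 1+x^{(j)})$ for $j\ge j_0$. The vector to be thresholded is $\tilde M\bj+X^Ty$. Its coordinate $0$ lies in $[\lambda R,\lambda R']$, and its other coordinates form the vector $\lambda(3\cdot\mathbf 1+Mx^{(j)}/10)$. Thresholding therefore returns $\lambda(R,\mathbf 1+\phi(Mx^{(j)}))=\beta^{(j+1)}$. So $(\bj)_{j\ge j_0}$ is a bounded sequence \eqref{tisp} that does not converge. \qed

\begin{thebibliography}{99}
\bibitem[Aharoni et al.(1984)]{ADW} Aharoni, R., Duchet, P., Wajnryb, B., 1984. Successive projections on hyperplanes. J. Math. Anal. Appl. 103, 134--138.

\bibitem[Attouch et al.(2013)]{ABS} Attouch, H., Bolte, J., Svaiter, B.F., 2013. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods. Math. Program. 137, 91--129.

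\bibitem[Blumensath and Davies(2008)]{BD} Blumensath, T., Davies, M.E., 2008. Iterative thresholding for sparse approximations. J. Fourier Anal. Appl. 14, 629--654.

\bibitem[Connelly(1982)]{Connelly} Connelly, R., 1982. Rigidity and energy. Invent. Math. 66, 11--33.

\bibitem[Davis et al.(2021)]{DDJ} Davis, D., Drusvyatskiy, D., Jiang, L., 2021. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

\bibitem[Drusvyatskiy et al.(2016)]{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S., 2016. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 513--534.

\bibitem[Evans and Gariepy(1992)]{EG} Evans, L.C., Gariepy, R.F., 1992. Measure Theory and Fine Properties of Functions. CRC Press.

\bibitem[Fan and Li(2001)]{FanLi} Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348--1360.

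\bibitem[Hu et al.(2017)]{Hu} Hu, Y., Li, C., Meng, K., Qin, J., Yang, X., 2017. Group sparse optimization via $\ell_{p,q}$ regularization. J. Mach. Learn. Res. 18. arXiv:1601.07779.

\bibitem[Jia et al.(2023)]{JKM} Jia, X., Kanzow, C., Mehlitz, P., 2023. Convergence analysis of the proximal gradient method in the presence of the Kurdyka--{\L}ojasiewicz property without global Lipschitz assumptions. SIAM J. Optim. 33, 3038--3056.

\bibitem[Jia and Wang(2027)]{JW} Jia, X., Wang, K., 2027. Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka--{\L}ojasiewicz property. arXiv:2612.50481.

\bibitem[Li and Pong(2018)]{LP} Li, G., Pong, T.K., 2018. Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. 18, 1199--1232.

\bibitem[Luo and Tseng(1993)]{LT} Luo, Z.-Q., Tseng, P., 1993. Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. 46, 157--178.

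\bibitem[Meshulam(1996)]{Meshulam} Meshulam, R., 1996. On products of contractions. Discrete Math. 154, 307--310.

\bibitem[Minty(1962)]{Minty} Minty, G.J., 1962. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341--346.

\bibitem[She(2012)]{She12} She, Y., 2012. An iterative algorithm for fitting nonconvex penalized generalized linear models with grouped predictors. Comput. Statist. Data Anal. 56, 2976--2990. arXiv:0911.5460.

\bibitem[Zeng et al.(2016)]{ZLX} Zeng, J., Lin, S., Xu, Z., 2016. Sparse regularization: convergence of iterative jumping thresholding algorithm. IEEE Trans. Signal Process. 64, 5106--5118.
\end{thebibliography}
\end{document}
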